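# The Optimal Competitive Ratio of Non-clairvoyant Flow Time Scheduling, with and without Partial Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs of unknown sizes arrive over time on one machine, and the goal is to minimize their total flow time. The best randomized competitive ratio for this problem has long been known to be $\Theta(\log n)$. We prove that it is $(1+o(1))\ln n$, and we determine how it falls when some sizes are predicted. If a random fraction $w$ of the jobs have predictions correct within a factor $\mu$, the optimal ratio is asymptotic to $\min\{\ln n,\kappa\}$ as this quantity grows, where $\kappa=\mu+\max\{0,\ln\frac1{w\mu}\}$. For every fixed $w$ and $\mu$, the optimal ratio is exactly $\kappa$ if a polylogarithmic additive term in the average queue length is allowed. With perfect predictions, this value is $1+\ln(1/w)$.

## 1 Introduction

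Minimizing the time that jobs spend in a system is a basic goal of scheduling. On one machine with preemption, the total flow time is minimized by always running the job with the shortest remaining size (Schrage, 1968). A *non-clairvoyant* algorithm cannot follow this rule, because it learns the size of a job only when the job finishes. Motwani et al. (1994) proved a randomized lower bound of $\Omega(\log n)$ on the competitive ratio. Becchetti & Leonardi (2004), building on Kalyanasundaram & Pruhs (2003), matched it up to a constant factor.

Predictions of the sizes can remove the dependence on $n$, but they may exist for only some jobs. Benomar & Perchet (2024) asked how the best competitive ratio depends on the fraction $w$ of predicted jobs. They considered jobs that are all present at time zero, where round-robin is already 2-competitive. For perfect predictions, they placed the ratio between $2-w-(3-2\sqrt2)w(1-w)$ and $2-w$.

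We answer this question for arbitrary arrivals, where missing information costs an unbounded factor. The answer includes the classical problem without predictions.

### 1.1 Contributions

Suppose that $B$ random jobs out of $n$ have predictions with distortion at most $\mu$. Let $\mathsf R^*_{n,B,\mu}$ be the best randomized competitive ratio, and define

$$
\kappa(w,\mu)=\mu+\max\Big\{0,\ \ln\frac1{w\mu}\Big\},\qquad \Lambda=\min\{\ln n,\ \kappa(B/n,\mu)\},
$$

with $\kappa(0,\mu)=\infty$. Our first result (Theorem 4.3) is that, uniformly in all three parameters,

$$
\Lambda-O(\log 2\Lambda)\ \le\ \mathsf R^*_{n,B,\mu}\ \le\ \Lambda+O\big((\Lambda\log 2\Lambda)^{2/3}\big).
$$

In particular, the optimal ratio without predictions is $(1+o(1))\ln n$. The leading constant can be approached without knowing $n$, and the upper bound holds for the expected number of unfinished jobs at every instant (Theorem 4.2).

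Our second result is exact. For fixed $w\in(0,1]$ and $\mu\ge1$, and $B=wn+o(n)$, we give an algorithm of expected cost

$$
(\kappa(w,\mu)+o(1))\,\mathsf{OPT}+O(\log^3 n)\,X,
$$

where $X$ is the total size of the jobs (Theorem 4.4). No smaller factor is possible, even with an additive term $o(n)X$ (Corollary 2.3). The formula for $\kappa$ has a threshold: once a fraction $1/\mu$ of the jobs is predicted, further predictions of that quality do not improve the factor.

| Information | Earlier work | Optimal ratio | With the additive term |
|---|---|---|---|
| None | $\Theta(\log n)$ | $(1+o(1))\ln n$ | |
| All jobs, distortion $\mu$ | $\Theta(\mu)$ | $(1+o(1))\,\mu$ | exactly $\mu$ |
| Fraction $w$, perfect | common release date | $(1+o(1))\ln\frac1w$ | exactly $1+\ln\frac1w$ |

In the last two rows $n$ is unbounded, and $o(1)$ refers to $\mu\to\infty$ and $w\to0$ respectively.

### 1.2 Related work

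Scheduling with predictions was introduced for a common release date by Purohit et al. (2018). Recent bounds on its consistency-robustness tradeoff are due to Benomar & Perchet (2026) and Li et al. (2026). Our model of partial predictions comes from Benomar & Perchet (2024).

For flow time with a prediction for every job, Azar et al. (2021, 2022) proved ratios of $O(\mu^2)$ and $O(\mu\log\mu)$, and a randomized lower bound of $\Omega(\mu)$. Gupta et al. (2026) obtained $O(\mu)$. These algorithms are deterministic, and that of Azar et al. (2022) does not know $\mu$. Ours are randomized and do know $\mu$. Other work reveals information while a job runs (Gupta et al., 2025; Lindermayr et al., 2026). Without any information, Bruchhold et al. (2026) showed that the deterministic ratio is $\Theta(n^{\sqrt2-1})$ when $n$ is unknown. To our knowledge, the leading constant of the randomized ratio was open.

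We use several existing ideas. Multilevel feedback with exponentially perturbed thresholds is due to Kalyanasundaram & Pruhs (2003), and our threshold density has the form used for ski rental by Karlin et al. (1994). Alternating two preemption rules along a stack comes from the ZigZag algorithm of Azar et al. (2022). Comparing volumes over nested time windows is standard; see, for example, Gupta et al. (2026). Our lower bound combines the exponential sizes of Motwani et al. (1994) with the binary tree mechanism of differential privacy (Dwork et al., 2010; Chan et al., 2011).

### 1.3 Problem and notations

An instance has $n\ge3$ jobs. Job $j$ has a release date $r_j\ge0$, a size $x_j\ge1$, and a prediction $y_j$ with $y_j\le x_j\le\mu y_j$. No upper bound on the sizes is assumed. Two-sided errors with known bounds reduce to this case by rescaling.

The instance is fixed before any random choice. A uniformly random set $I$ of $B$ jobs is then drawn, and the algorithm sees $y_j$ at time $r_j$ if $j\in I$. It knows $n$, $B$ and $\mu$ unless stated otherwise. Preemption is free.

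We write $S_j(t)$ for the processing received by $j$ up to time $t$. A job is *alive* if it is released and unfinished. Let $N(t)$ and $N^*(t)$ be the numbers of alive jobs under an algorithm $\mathsf A$ and under a fixed optimal schedule. The total flow times are

$$
\mathsf A=\int_0^\infty N(t)\,dt,\qquad \mathsf{OPT}=\int_0^\infty N^*(t)\,dt\ \ge\ X=\sum_j x_j .
$$

The ratio $\mathsf R^*_{n,B,\mu}$ is the infimum over algorithms of the supremum over instances of $\mathbb E[\mathsf A]/\mathsf{OPT}$. Constants in $O(\cdot)$ are absolute unless indicated.

## 2 Lower Bounds

Both lower bounds follow from one construction.

**Theorem 2.1.** *Let $\varepsilon\in(0,\frac12]$ and $1\le L\le\kappa(B/n,\mu)$, and suppose that*

$$
K:=\Big\lfloor \frac{\varepsilon^2 n e^{-L}}{L+1}\Big\rfloor\ \ge\ \frac{L^2}{\varepsilon^2}\ln^3 n .
$$

*There is a random instance with $\mathbb E[X]\le 2n$ and $\mathbb E[\mathsf{OPT}]\le(1+O(\varepsilon))nK$ on which every algorithm satisfies $\mathbb E[\mathsf A]\ge(1-O(\varepsilon))LnK$.*

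The instance keeps about $KL$ units of work in the system for about $n$ units of time. The optimal schedule stores this work in $K$ large jobs. The algorithm needs about $KL$ jobs, because a job that it has not identified as large has expected remaining size at most about 1.

To keep the amount of work stable, the release dates must depend on the sizes. They could then reveal where the large jobs are. We prevent this by computing the release dates from differentially private prefix sums. The noise is only polylogarithmic, which lets $L$ come close to $\ln n$.

**Corollary 2.2.** *For all large $n$, and all $B$ and $\mu$,*

$$
\mathsf R^*_{n,B,\mu}\ \ge\ \min\{\kappa(B/n,\mu),\ \ln n-15\ln\ln n\}-O(1/\log n).
$$

**Corollary 2.3.** *Fix $w\in(0,1]$ and $\mu\ge1$, and let $B=wn+o(n)$. If an algorithm satisfies $\mathbb E[\mathsf A]\le C\cdot\mathsf{OPT}+o(n)X$ on all instances, then $C\ge\kappa(w,\mu)$.*

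## 3 Scheduling with Random Checkpoints

Before using predictions, we reduce the scheduling problem to a condition on a single job.

Fix $\varepsilon\in(0,\frac12]$ and $\delta\in(0,\varepsilon]$, and let $\rho_\ell=(1+\varepsilon)^\ell$ and $\beta=\delta^8$. At its release, each job $j$ receives *checkpoints*

$$
0=\tau_{j,-1}<\tau_{j,0}<\tau_{j,1}<\cdots,\qquad \delta\rho_\ell\le\tau_{j,\ell}\le\rho_\ell\quad(\ell\ge0). \tag{1}
$$

The *level* of an alive job is the least $\ell$ with $S_j<\tau_{j,\ell}$. A finished job keeps the level at which it was last processed. An alive job is *paused at $\ell$* if $S_j=\tau_{j,\ell}$, and it is *open* if it is not at a checkpoint.

The algorithm keeps the alive jobs in a stack of *batches* $Q_1,\dots,Q_H$, with $Q_H$ on top. The level $\ell_h$ of $Q_h$ is the smallest level of its jobs. Its *leader* is its oldest job of that level.

> **Algorithm 1** ($\mathsf{Detour}$). After every release, completion, checkpoint or end of a detour:
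>
> 1. If a job $j$ has been released, push the batch $\{j\}$.
> 2. Delete any empty batch. If $\ell_h\ge\ell_{h-1}$ for some $h$, move the jobs of $Q_h$ into $Q_{h-1}$ and delete $Q_h$.
> 3. Suppose that $H\ge2$ is even, $Q_H$ has one job, and the leader of $Q_{H-1}$ is open. If $Q_H$ has not yet started a *detour* at its current level, it starts one. Its budget is $\omega\beta\rho_{\ell_H}$, with a fresh $\omega$ uniform on $[0,1]$.
> 4. If $Q_H$ has a detour in progress, run the leader of $Q_{H-1}$, called the *beneficiary*. The detour ends when the beneficiary has used the budget, finishes, or reaches a checkpoint. If there is no detour in progress, run the leader of $Q_H$.

Simultaneous events are handled one at a time, with releases last. Step 2 ensures $\ell_1>\dots>\ell_H$.

Without detours, this is multilevel feedback. An adversary could then interrupt each job just before it finishes, leaving an almost finished job on each of many levels. A short detour is likely to clear such a job. Detours also delay the younger jobs, so we allow them only at even heights, which keeps these delays from accumulating.

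**Definition 3.1.** Job $j$ *survives* level $\ell\ge0$ if $x_j>\tau_{j,\ell}$. Given $c\ge1$, its *gap* is then $z_{j,\ell}=c\,(x_j-\tau_{j,\ell})/\rho_\ell$. Random checkpoints are *$c$-safe* if the sequences of different jobs are independent and

$$
\mathbb E\big[e^{-\theta z_{j,\ell}}\ \big|\ j\text{ survives }\ell\big]\le\frac1{1+\theta}\qquad\text{for all } j,\ \ell\ge0,\ \theta>0 .
$$

The right side is the Laplace transform of an exponential variable of mean 1. Thus a job paused at $\ell$ has received at most $\rho_\ell$ units of processing, and typically has about $\rho_\ell/c$ or more left.

**Theorem 3.2.** *With $c$-safe checkpoints, $\mathsf{Detour}$ satisfies at every time $t$*

$$
\mathbb E[N(t)]\le\Big((1+O(\varepsilon))\,c+O\big(\varepsilon^{-2}\log^2(c/\delta)\big)\Big)N^*(t).
$$

The main term comes from a volume comparison. The difficulty is that the set of paused jobs depends on the checkpoints, and among unboundedly many levels some have unusually small gaps. We show that the level of each job at time $t$ is almost deterministic. This lets us charge the fluctuations to jobs left unfinished by the optimal schedule.

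## 4 Predictions of the Job Sizes

We now construct safe checkpoints. Assume first that each job is predicted independently with probability $w\in(0,1]$. Fix $a>0$ and set

$$
T=\mu(a+1),\qquad c=T+\ln(1/w),\qquad b_\ell=\rho_\ell/c .
$$

An unpredicted job draws $\xi_j$ with density $we^s/(1-w)$ on $[0,\ln(1/w)]$. The checkpoints are

$$
\tau_{j,\ell}=\begin{cases}
a\,b_\ell&\text{if $j$ is predicted and } y_j\ge(a+1)b_\ell,\\
T\,b_\ell&\text{if $j$ is predicted and } y_j<(a+1)b_\ell,\\
(T+\xi_j)\,b_\ell&\text{if $j$ is not predicted.}
\end{cases}\tag{2}
$$

**Lemma 4.1.** *The checkpoints (2) are $c$-safe, and they satisfy (1) whenever $\delta\le a/c$.*

An unpredicted job can be paused with very little work left. The same job, when predicted, is paused with a large amount left. The density of $\xi_j$ balances these two cases for every size.

### 4.1 No Predictions

If $w$ is somewhat smaller than $1/n$, then most likely no job is predicted. Conditioning on this event gives a non-clairvoyant algorithm.

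**Theorem 4.2.** *Without predictions, there is an algorithm with ratio $\ln n+O((\log n\log\log n)^{2/3})$. For every $\varepsilon>0$, there is also an algorithm that does not know $n$ and has ratio $(1+\varepsilon)\ln n+O_\varepsilon(1)$. In both cases, $\mathbb E[N(t)]$ is at most the stated ratio times $N^*(t)$ for all $t$.*

### 4.2 Partial Predictions

With a suitable choice of $w$, the same rule matches Corollary 2.2 over the whole range of parameters.

**Theorem 4.3.** *For all $n\ge3$, $0\le B\le n$ and $\mu\ge1$,*

$$
\Lambda-O(\log 2\Lambda)\le\mathsf R^*_{n,B,\mu}\le\Lambda+O\big((\Lambda\log2\Lambda)^{2/3}\big).
$$

When the queue is long, only the means of the gaps matter. A slightly different rule then attains the exact constant.

**Theorem 4.4.** *Fix $w\in(0,1]$ and $\mu\ge1$, and let $B=wn+o(n)$. There is an algorithm that satisfies, on every instance,*

$$
\mathbb E[\mathsf A]\le(\kappa(w,\mu)+o(1))\,\mathsf{OPT}+O_{w,\mu}(\log^3n)\,X .
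$$

The quantity $\mathsf{OPT}/X$ is the average optimal queue length while the machine is busy. The additive term is negligible as soon as this average grows faster than $\log^3 n$.

## 5 Conclusion and Future Work

We determined the randomized competitive ratio of non-clairvoyant flow time scheduling to first order, for every number and quality of predictions. For long queues and a fixed fraction of predicted jobs, we determined it exactly. Theorem 3.2 applies to any source of information from which safe checkpoints can be built.

### 5.1 Open Questions

**Second-order terms.** Without predictions, is the ratio $\ln n\pm O(\log\log n)$? For fixed $w$ and $\mu$, what is the exact ratio when no additive term is allowed?

**Unknown distortion.** Our guarantees with predictions require a valid bound $\mu$. Can one algorithm attain $(1+o(1))\Lambda$ for all $\mu$ at once?

## A Lower bounds

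### A.1 Proof of Theorem 2.1

**Sizes and predictions.** Let $L'=L$ if $L\le\mu$, and $L'=L+1$ otherwise. Set

$$
q=\varepsilon e^{1-L},\qquad k=\lceil K/q\rceil,\qquad V=KL' .
$$

Then $k\le\varepsilon n/(L+1)$, $K\le kq\le K+1$ and $V\le\varepsilon^2n$.

Jobs $j>k$ have size 1. The sizes of the jobs $j\le k$ are independent. Each equals 1 with probability $1-\varepsilon$. Otherwise it is $1+E$, with $E$ exponential of mean 1, except that a value above $L$ is replaced by $L'$. Call a job *big* if this replacement occurs, which has probability $q$. The prediction is $y_j=1$ if $x_j\le\mu$, and $y_j=x_j$ otherwise.

Since $L'\le L+1=\mathbb E[1+E\mid 1+E>L]$, we have $\mathbb E[x_j]\le1+\varepsilon$. Together with memorylessness, this gives, for every $s\ge0$,

$$
\mathbb E[x_j-s\mid x_j>s]\le1+\varepsilon,\qquad \mathbb E[x_j-s\mid s<x_j\le\mu]\le1+\varepsilon, \tag{3}
$$

whenever the conditioning events have positive probability.

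Call $j$ *exposed* if $j\in I$ and $x_j>\mu$. Let $\Xi$ be the expected sum of $x_j-1$ over exposed jobs. If $L\le\mu$, then $\Xi=0$. If $L>\mu$, the assumption $L\le\kappa(B/n,\mu)$ gives

$$
\Xi=\frac Bn\,k\,\varepsilon\mu e^{1-\mu}=kq\cdot\frac Bn\mu e^{L-\mu}\le K+1 .
$$

In both cases, $V-\Xi\ge KL-1$.

**Release dates.** Let $X_j=x_1+\dots+x_j$ and $d=1+\lfloor\log_2n\rfloor$. There are at most $2n$ dyadic intervals in $\{1,\dots,n\}$. Each index lies in at most $d$ of them, and each prefix is a disjoint union of at most $d$ of them.

For each such interval $P$, let $Z_P$ be $\sum_{j\in P}x_j$ plus independent Laplace noise of scale $dL/\varepsilon$. All sizes lie in $[1,L+1]$. Hence changing one size changes the density of $Z=(Z_P)_P$ by a factor of at most $e^\varepsilon$.

Let $\hat X_j$ be the sum of $Z_P$ over the decomposition of $\{1,\dots,j\}$, with $\hat X_0=0$, and set

$$
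r_j=\max\{0,\hat X_{j-1}-V\},\qquad \Delta=\max_j|\hat X_j-X_j| .
$$

The expected maximum of $2n$ exponential variables of mean 1 is at most $1+\ln 2n$. Therefore $\mathbb E[\Delta]\le d^2L(1+\ln2n)/\varepsilon=O(\varepsilon K)$.

**Cost of the algorithm.** Give the algorithm $Z$, $I$ and the numbering of the jobs in advance, and fix its random bits. Fix a time $t$ and a job $j$. Condition on $Z$, on $I$, on the other sizes, and on $j$ not being exposed.

Until $j$ finishes, the observations of the algorithm do not depend on $x_j$. So, if $r_j\le t$, there is a number $s$ such that $j$ is alive at $t$ exactly when $x_j>s$, and its remaining size is then $x_j-s$. The conditional law of $x_j$ is its prior, restricted to $x_j\le\mu$ if $j\in I$, and reweighted by a function whose values differ by a factor of at most $e^\varepsilon$. By (3), its expected remaining size is at most $e^\varepsilon(1+\varepsilon)$ times its probability of being alive.

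An alive exposed job has remaining size at most $1+(x_j-1)$. The expected total remaining work at time $t$ is therefore at most

$$
e^\varepsilon(1+\varepsilon)\,\mathbb E[N(t)]+\Xi .
$$

Now let $t\le n-V$. Every job with $X_{j-1}\le t+V-\Delta$ is released by time $t$. Since $X_n\ge n$, these jobs have total size at least $t+V-\Delta$. So the remaining work is at least $V-\Delta$, and $\mathbb E[N(t)]\ge(1-O(\varepsilon))KL$. Integrating over $[0,n-V]$ proves the bound on $\mathbb E[\mathsf A]$.

**Cost of the optimum.** Postpone the first $K$ big jobs, or all of them if there are fewer. Let $M_j\le V$ be the total size postponed among jobs $1,\dots,j$. Run each other job $j$ without interruption from time $X_{j-1}-M_{j-1}+\Delta$. These intervals are disjoint and respect the release dates. The flow time of such a job is at most $x_j+2\Delta+V-M_{j-1}$.

Run the postponed jobs at the end. They finish by time $X+\Delta$, so

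$$
\mathsf{OPT}\le K(X+\Delta)+X+2n\Delta+kV+n(V-M_k).
$$

The number of big jobs has mean $kq\ge K$ and variance at most $kq$. Thus $\mathbb E[V-M_k]\le L'\sqrt{K+1}=O(\varepsilon K)$. Also $kV\le\varepsilon nK$ and $\mathbb E[X]\le(1+\varepsilon)n$. It follows that $\mathbb E[\mathsf{OPT}]\le(1+O(\varepsilon))nK$. ∎

### A.2 Proofs of Corollaries 2.2 and 2.3

A guarantee that holds on every instance also holds after averaging over the instance of Theorem 2.1.

For Corollary 2.2, take $\varepsilon=\ln^{-2}n$ and let $L$ be the minimum in the statement. Then $K=\Omega(\ln^{10}n)$, while $L^2\varepsilon^{-2}\ln^3n\le\ln^9n$. So the theorem applies for large $n$ and gives the ratio $L-O(\varepsilon L)$.

For Corollary 2.3, fix $\varepsilon$ and $1\le L<\kappa(w,\mu)$, or $L=1$ if $\kappa(w,\mu)=1$. The theorem applies for large $n$, with $K$ proportional to $n$. The additive term has expectation $o(n^2)=o(nK)$, so $C\ge(1-O(\varepsilon))L$. Let $\varepsilon\to0$ and $L\to\kappa(w,\mu)$. ∎

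## B Scheduling with random checkpoints

### B.1 Preliminary results

Number the jobs in the order in which their releases are handled. The *window* $J_h$ of a batch $Q_h$ is the set of jobs released since its creation. It includes the job that created the batch and any finished jobs. Let $\bar\beta=2\beta/\varepsilon\le2\delta^7$.

**Lemma B.1.** *The following hold throughout the execution.*

*(a) When a job is processed at level $\ell$, all older alive jobs have level greater than $\ell$.*

*(b) The level of a batch never decreases. While a job is open, it stays in the same batch and is its leader.*

*(c) The alive jobs of $J_h$ are those of $Q_h,\dots,Q_H$, and $S_j\le\tau_{j,\ell_h}$ for all $j\in J_h$. Since the creation of $Q_h$, jobs outside $J_h$ have run only in detours of $Q_h$, for a total time of at most $\bar\beta\rho_{\ell_h}$.*

*(d) The position of a batch changes at most once, from even to odd.*

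*(e) Let $p<H$ be even. Let $F$ be the set of jobs released since the height last rose from $p$ to $p+1$, including the job that caused this rise. Since then, only jobs of $F$ have run. If $p>0$, their levels are at most $\ell_p$.*

*Proof.* Lower batches hold older jobs and have higher levels, and only leaders run. This gives (a).

Jobs moved into a batch are younger than its members and have at least its level. They change neither its level nor its leader. A batch can be merged into the one below only at its creation or when its own level rises. This gives (b).

While $Q_h$ exists, the jobs of $J_h$ run only as leaders of $Q_h$ or of higher batches, hence at levels at most $\ell_h$. Lower batches run only in detours of $Q_h$, whose budgets sum to at most $\beta\sum_{\ell\le\ell_h}\rho_\ell\le\bar\beta\rho_{\ell_h}$. This gives (c).

By (c), a batch changes position only when its own detour causes the batch just below it to disappear. It then moves down by one, to an odd position, and makes no more detours. This gives (d).

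While $H>p$, the running job is in $Q_H$, or in $Q_{H-1}$ with $H-1$ odd. In both cases it lies above position $p$, so it belongs to $F$ and runs at a level below $\ell_p$. This gives (e). ∎

Parts (a) and (c) have the following consequence for $\ell\ge0$.

> **(P)** The jobs paused at $\ell$ lie in batches of level $\ell$ or $\ell+1$. They are consecutive in the list of survivors of $\ell$. Every job $j$ younger than one of them has $S_j\le\tau_{j,\ell}$.

Indeed, a job younger than a paused one cannot have run at level $\ell+1$. A survivor older than a paused one must have reached its checkpoint $\ell$.

For the rest of this appendix, fix the instance and a time $t$, and consider only jobs released by $t$.

**Lemma B.2.** *There is an integer $W$ with $(1+\varepsilon)^W\le7/\delta$, and there are deterministic integers $v_j$, such that the level of each job $j$ at time $t$ lies in $[v_j,v_j+W]$ for all checkpoints satisfying (1) and all budgets.*

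*Proof.* Let $W$ be the least integer with $\delta(1+\varepsilon)^{W-1}\ge3$. Let $v_j=\ell$ be the least level of $j$ at time $t$ over all executions. Suppose that in a second execution its level exceeds $\ell+W$.

In the second execution, $j$ starts running at level $\ell+W$ at some time $s<t$. This is not a detour, since $j$ is paused. So all alive jobs have level at least $\ell+W$. Every released job $i$ has then received at least $\min\{x_i,3\rho_\ell\}$, and $x_j>3\rho_\ell$.

In the first execution, $j$ is therefore alive at time $s$, in a batch of level at most $\ell$. Let $J$ be the window of this batch at time $s$, and $s_0$ its creation time. Using Lemma B.1(c) in the first execution, we get

$$
\sum_{i\in J}\min\{x_i,3\rho_\ell\}\ \le\ s-s_0\ \le\ \bar\beta\rho_\ell+\sum_{i\in J}\min\{x_i,\rho_\ell\}.
$$

The term $i=j$ alone forces $2\rho_\ell\le\bar\beta\rho_\ell$, a contradiction. ∎

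Let $U$ be the set of jobs alive at time $t$ in the optimal schedule, and $m=|U|$. If $m=0$, then $N(t)=0$, because the algorithm never idles when work is available. So assume $m\ge1$. Call the jobs outside $U$ *due*. Define the deterministic quantities

$$
D_\ell=\{j: v_j\le\ell+2\},\qquad V_\ell=\sum_{u\in U\cap D_\ell}\rho_{v_u+W}.
$$

The set $D_\ell$ contains every job whose level at time $t$ is at most $\ell+2$. The jobs of $U\cap D_\ell$ have received at most $V_\ell$ in total, and $V_\ell$ is nondecreasing in $\ell$. For $A\ge1$, subadditivity of $\ln(1+x)$ gives

$$
\sum_{\ell\ge0}\ln\Big(1+\frac{AV_\ell}{\rho_\ell}\Big)\le m\sum_{i\ge0}\ln\Big(1+\frac{16A}{\delta}(1+\varepsilon)^{-i}\Big)=O\Big(\frac m\varepsilon\log^2\frac A\delta\Big). \tag{4}
$$

The same estimate holds for $\sum_\ell\min\{1,AV_\ell/\rho_\ell\}$, since $\min\{1,x\}\le2\ln(1+x)$.

**Lemma B.3.** *Suppose that the checkpoints are $c$-safe. Fix a level and a deterministic set of jobs, and let $z_1,z_2,\dots$ be the gaps of its survivors, from youngest to oldest. For $M\ge0$, let*

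$$
\Phi(M)=\max\Big(\{0\}\cup\Big\{\sum_{i=p}^q\big(1-(1+\varepsilon)z_i\big):\ p\le q,\ z_1+\dots+z_q\le M\Big\}\Big).
$$

*Then $\Pr(z_1\text{ exists and }z_1\le M)\le eM$, and $\mathbb E[\Phi(M)]\le\frac2\varepsilon\ln(1+e^2M)$.*

*Proof.* Gaps are positive, so assume $M>0$. Condition on the set of survivors. The gaps remain independent. With $\theta=1/M$, Markov's inequality gives

$$
\sum_{p\ge1}\Pr(z_1+\dots+z_p\le M)\le\sum_{p\ge1}\frac{e}{(1+\theta)^p}=eM .
$$

This proves the first claim. Next, $\mathbb E[e^{\varepsilon(1-(1+\varepsilon)z_i)}]\le e^\varepsilon/(1+\varepsilon+\varepsilon^2)\le1$. By the maximal inequality for nonnegative supermartingales, the partial sums starting at index $p+1$ ever exceed $r-1$ with probability at most $e^{-\varepsilon(r-1)}$. This event is independent of $z_1,\dots,z_p$.

A union bound over $p$ yields $\Pr(\Phi(M)>r)\le e^2Me^{-\varepsilon r}$ for $r\ge0$. Integrate over $r$, using $\min\{1,x\}\le2x/(1+x)$. ∎

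### B.2 The volume comparison

From now on, batches and levels refer to time $t$ unless stated otherwise. Let $\operatorname{rem}(J)$ be the total remaining size at time $t$ of the due jobs of $J$.

Suppose that $J$ consists of all jobs $j\ge f$. Suppose also that during $[r_f,t]$ the machine is never idle and spends time $o$ outside $J$. The optimal schedule completes the due jobs of $J$ within this interval, so their total size is at most $t-r_f=o+\sum_{j\in J}S_j(t)$. Hence

$$
\operatorname{rem}(J)\le o+\sum_{u\in U\cap J}S_u(t). \tag{5}
$$

Group the batches into pairs $(Q_1,Q_2),(Q_3,Q_4),\dots$, where the last pair may be incomplete. Let $\lambda_i$ be the smallest batch level in pair $i$. Let $F_i$ be the set in Lemma B.1(e) for $p=2i-2$. It contains the windows of the batches of the pair.

Call pair $i$ *regular* if $U\cap F_i\subseteq D_{\lambda_i}$. By (5) with $o=0$,

$$
\operatorname{rem}(F_i)\le V_{\lambda_i}\qquad\text{for every regular pair.} \tag{6}
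$$

If pair $i$ is irregular, some job of $U$ has its level in $(\lambda_i,\lambda_{i-1}]$, where $\lambda_0=\infty$. These ranges are disjoint, so at most $m$ pairs are irregular. Define

$$
\gamma_h=\begin{cases}\min\{\bar\beta\rho_{\ell_h},V_{\ell_h}\}&\text{if $Q_h$ is in a regular pair,}\\ \bar\beta\rho_{\ell_h}&\text{otherwise.}\end{cases}
$$

For $j\in Q_h$, let $g_j=x_j-S_j(t)$ if $j$ is due, and $g_j=\rho_{\ell_h}-S_j(t)\ge0$ if $j\in U$. The next lemma does not require safety.

**Lemma B.4.** *We have $\operatorname{rem}(J_h)\le\gamma_h+\sum_{u\in U\cap J_h}S_u(t)$. A detour of $Q_h$ in progress at time $t$ has remaining length at most $\gamma_h$. Moreover,*

$$
\sum_h\frac{\gamma_h}{\rho_{\ell_h}}=O(\delta^5m),\qquad \sum_h\sum_{j\in Q_h}\frac{g_j}{\rho_{\ell_h}}\le(1+O(\delta^5))\,m. \tag{7}
$$

*Proof.* The first claim follows from (5), Lemma B.1(c) and (6).

A detour of $Q_h$ has length at most $\bar\beta\rho_{\ell_h}$. If it is in progress, then $h$ is even. In a regular pair, a due beneficiary has remaining size at most $V_{\ell_h}$ by (6). A beneficiary in $U$ belongs to $D_{\ell_h}$ and has level above $\ell_h$, so $V_{\ell_h}\ge\rho_{\ell_h}$. This proves the second claim.

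The batch levels are distinct, so (4) gives

$$
\sum_h\frac{\gamma_h}{\rho_{\ell_h}}\le2m\bar\beta+\bar\beta\sum_\ell\min\Big\{1,\frac{V_\ell}{\bar\beta\rho_\ell}\Big\}=O(\delta^5m).
$$

Finally, multiply the first claim by $1/\rho_{\ell_h}-1/\rho_{\ell_{h-1}}$, with $1/\rho_{\ell_0}=0$, and sum over $h$. A job whose smallest window is $J_h$ receives total weight $1/\rho_{\ell_h}$. Add $g_u/\rho_{\ell_h}$ to both sides for each $u\in U\cap Q_h$. Each job of $U$ then contributes at most 1 to the right side. ∎

### B.3 The height of the stack

**Lemma B.5.** *With $c$-safe checkpoints, $\mathbb E[H]=O(m\varepsilon^{-1}\log^2(c/\delta))$.*

*Proof.* Call a level $k$ *thin* if its youngest due survivor $j$ exists and satisfies $x_j-\tau_{j,k}\le V_{k+1}$. By Lemma B.3, this has probability at most $ecV_{k+1}/\rho_k$. By (4), the expected number of thin levels is within the claimed bound. So is the number of levels $\ell$ with $V_\ell\ge\rho_\ell$.

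It remains to count the complete regular pairs whose upper batch has a level $\ell$ that is not thin and satisfies $V_\ell<\rho_\ell$. Consider such a pair, and let $F$ be its set $F_i$. All jobs of the pair are due, since otherwise $V_\ell\ge\rho_\ell$. None is paused at $-1$, since then $\ell=0$ and $\operatorname{rem}(F)\ge1>V_0$.

If the pair has a job paused at $k\ge0$, then $k\ge\ell-1$. By (P) and (6), level $k$ is thin. Each thin level accounts for at most two pairs in this way.

Otherwise, each of the two batches consists of one open job. Let $\mathcal E_\ell$ be the event that such a pair exists. We will show that

$$
\Pr(\mathcal E_\ell)\le \frac{eV_\ell}{\beta\rho_\ell}, \tag{8}
$$

which completes the proof by (4).

**The last detour.** Condition on all checkpoints, and let $j^*$ be the youngest due survivor of $\ell$. On $\mathcal E_\ell$, let $\{i\}$ be the lower batch and $Q=\{j\}$ the upper one. Job $i$ is a due survivor of $\ell$, so $j^*$ exists, $i\le j^*$, and $j^*\in F$. Since $\ell$ is not thin, (6) implies $S_{j^*}(t)>\tau_{j^*,\ell}$. By Lemma B.1(c), job $j^*$ was released before $Q$ was created.

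Consider the moment when $j$ first ran at level $\ell$. It was alone in $Q$, because it has been the leader ever since and any other member would still be there. The position of $Q$ was even, by Lemma B.1(d). The leader of the lower batch was open, because otherwise that batch could not have run again and would have no open job at time $t$.

By Steps 3 and 4, the detour of $Q$ at level $\ell$ had therefore already started and ended. No job outside the window of $Q$ has run since its end. As $i$ is open at time $t$, this detour had beneficiary $i$ and ended by using its whole budget.

**A nonincreasing quantity.** Let $f\le j^*$ be the oldest job, if any, with the following two properties.

- All jobs $u\ge f$ of $U$ belong to $D_\ell$.
- Between the releases of $f$ and $j^*$, the machine is never idle and runs only jobs numbered at least $f$.

The job $f$ is determined when $j^*$ is released. Let $R(s)$ be the remaining size at time $s$ of the due jobs in $[f,j^*]$.

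On $\mathcal E_\ell$, the first job of $F$ has both properties. So $f$ exists, $f\le i$, and only jobs numbered at least $f$ run throughout $[r_f,t]$. By (5), $0<R(t)\le V_\ell$. Moreover, $R$ has been constant since the end of the detour above.

**The probability bound.** Call a detour a *trial* if it has level $\ell$, starts after the release of $j^*$, and has a due beneficiary in $[f,j^*]$. Trials do not overlap. During a trial, $R$ falls by exactly its length, because interrupting jobs are younger than $j^*$. On $\mathcal E_\ell$, some trial uses its whole budget and ends with $R\in(0,V_\ell]$.

Suppose that a trial starts at $R=R_0$, and that its beneficiary would pause or finish after $s_0$ units of processing. Given the past, the probability of that outcome is

$$
\frac1{\beta\rho_\ell}\int_0^{V_\ell}\mathbf 1\big\{0<R_0-y<\min(\beta\rho_\ell,s_0)\big\}\,dy .
$$

Fix $y$, and call a trial *critical* if this indicator is 1. Criticality is decided before the budget is drawn. A critical trial either brings $R$ to at most $y$, after which no trial is critical, or reduces $R$ by $\omega\beta\rho_\ell$.

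Hence there can be $k+1$ critical trials only if the first $k$ values of $\omega$ sum to less than 1. This has probability $1/k!$. The expected number of critical trials is at most $\sum_{k\ge0}1/k!=e$. Integrating over $y$ proves (8). ∎

### B.4 The paused jobs

For $\ell\ge0$, let $P_\ell$ be the set of due jobs paused at $\ell$ at time $t$, and let $\Psi_\ell=\sum_{j\in P_\ell}(1-(1+\varepsilon)z_{j,\ell})$.

**Lemma B.6.** *With $c$-safe checkpoints, $\mathbb E[\sum_\ell\Psi_\ell]\le O(\varepsilon cm)+O(m\varepsilon^{-2}\log^2(c/\delta))$.*

*Proof.* Fix $\ell$, and let $D=D_\ell\setminus U$. With $S_j(s)=0$ before the release of $j$, define for $s\le t$

$$
Y(s)=\sum_{j\in D}(x_j-S_j(s))-(t-s).
$$

This function is constant while a job of $D$ runs, and grows at rate 1 otherwise.

Give a *score* to each detour of level at most $\ell+1$ that starts at a time $s\le t$. The score is $Y(s)$, plus the full length of the detour if its beneficiary is outside $D$. It is determined by the checkpoints of the jobs released so far and by the budgets drawn so far, including its own. Set

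$$
V'=V_{\ell+W+1},\qquad G_\ell=\sum_{h:\ \ell_h\le\ell+W+2}\gamma_h .
$$

**Every score is at most $V'+2G_\ell$.** The alive jobs of $D$ have level at most $\ell+W+2$. So they all lie in the window of one batch of level at most $\ell+W+2$. All jobs of this window belong to $D_{\ell+W+1}$, and Lemma B.4 gives $Y(t)\le V'+G_\ell$. A score exceeds $Y(t)$ by at most the remaining length of its detour at time $t$. This is at most $G_\ell$, again by Lemma B.4.

**Scores control the gaps.** Suppose that $P_\ell\neq\emptyset$, and let $Q_h$ contain its oldest job. Then $\ell_h\le\ell+1$ and $J_h\subseteq D_\ell$. By (P), the set $P_\ell$ is a consecutive block of due survivors of $\ell$. The gaps of this block and of all younger due survivors sum to at most $c\operatorname{rem}(J_h)/\rho_\ell$.

If $Q_h$ has made no detour, then $\operatorname{rem}(J_h)\le V'$ by (5). Otherwise, let $\sigma$ be the score of its last detour. Since that detour started, the machine has run only the detour itself and jobs of $J_h$. Therefore

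$$
\operatorname{rem}(J_h)\le Y(t)\le\sigma+V' .
$$

When the detour started, $J_h$ had exactly one alive job. So all jobs of $P_\ell$, except possibly the oldest, were released afterwards.

**Applying Lemma B.3.** Let $\Phi_\ell$ be $\Phi(3cV'/\rho_\ell)$ for the set of all due jobs. For $y\in\{2^i:i\in\mathbb Z\}$, let $\Phi_{\ell,y}$ be $\Phi(6cy/\rho_\ell)$ for the due jobs released after the start of the first detour with score at least $V'+y$. Set $\Phi_{\ell,y}=0$ if there is no such detour.

If $Q_h$ has made no detour, or if $\sigma\le2V'$, then $\Psi_\ell\le\Phi_\ell$. Otherwise, choose $y$ with $y\le\sigma-V'<2y$. Then $\operatorname{rem}(J_h)\le6y$, so $\Psi_\ell\le1+\Phi_{\ell,y}$. In all cases,

$$
\Psi_\ell\le\mathbf 1\{P_\ell\ne\emptyset\}+\Phi_\ell+\sum_y\Phi_{\ell,y}.
$$

By (P), the indicators sum over $\ell$ to at most $2H$, and Lemma B.5 applies. Lemma B.3 and (4) give $\sum_\ell\mathbb E[\Phi_\ell]=O(m\varepsilon^{-2}\log^2(c/\delta))$.

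For the last term, condition on the history up to the start of the first detour with score at least $V'+y$. The checkpoints of later jobs are independent of this history, so Lemma B.3 applies to them. Such a detour exists only if $y\le2G_\ell$. Hence

$$
\sum_y\mathbb E[\Phi_{\ell,y}]\le\sum_y\Pr(y\le2G_\ell)\,\frac{12e^2cy}{\varepsilon\rho_\ell}=O\Big(\frac{c\,\mathbb E[G_\ell]}{\varepsilon\rho_\ell}\Big).
$$

By (7) and $(1+\varepsilon)^W\le7/\delta$,

$$
\sum_\ell\frac{G_\ell}{\rho_\ell}=O\Big(\frac1{\varepsilon\delta}\Big)\sum_h\frac{\gamma_h}{\rho_{\ell_h}}=O(\delta^3m).
$$

The last terms thus contribute $O(\varepsilon cm)$ in total. ∎

### B.5 Proof of Theorem 3.2

At most $m$ alive jobs belong to $U$, and at most $H$ are open. The others are due and paused.

If such a job $j\in Q_h$ is paused at $\ell\ge0$, then $\ell\ge\ell_h-1$, so $z_{j,\ell}\le(1+\varepsilon)c\,g_j/\rho_{\ell_h}$. If it is paused at $-1$, then $\ell_h=0$ and $g_j/\rho_{\ell_h}=x_j\ge1$. Therefore

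$$
N(t)\le m+H+\sum_\ell\Psi_\ell+(1+\varepsilon)^2c\sum_h\sum_{j\in Q_h}\frac{g_j}{\rho_{\ell_h}} .
$$

Take expectations and apply (7) and Lemmas B.5 and B.6. ∎

## C Predictions of the job sizes

### C.1 Proof of Lemma 4.1

Condition (1) is immediate. The sequences of different jobs are independent, counting the event of being predicted as part of their randomness. Fix a job and a level, and measure lengths in units of $b_\ell$.

If $x\le T$, the job survives only when it is predicted and $y\ge a+1$. Its gap is then at least 1, and $e^{-\theta}\le1/(1+\theta)$.

If $x>T$, then $y>a+1$. Let $s=\min\{x-T,\ln(1/w)\}$. When predicted, the job survives with gap $x-a\ge s+1$. The probability of survival is $w+\int_0^swe^r\,dr=we^s$, and

$$
\begin{aligned}
\mathbb E[e^{-\theta z};\text{ survival}]&\le we^{-\theta(s+1)}+\int_0^swe^re^{-\theta(s-r)}dr\\
&=\frac{we^s}{1+\theta}+we^{-\theta s}\Big(e^{-\theta}-\frac1{1+\theta}\Big)\le\frac{we^s}{1+\theta}. \qquad ∎
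\end{aligned}
$$

### C.2 Proofs of Theorems 4.2 and 4.3

**Independent predictions.** Use (2) with $a=1/\mu$, so that $c=\mu+1+\ln(1/w)\ge2$. Take $\delta=c^{-2}$ and $\varepsilon=\min\{\frac12,(\ln^2c/c)^{1/3}\}$. Theorem 3.2 gives

$$
\mathbb E[N(t)]\le\big(c+O((c\log c)^{2/3})\big)N^*(t). \tag{9}
$$

**Exactly $B$ predictions.** Draw a binomial variable with parameters $(n,w)$, conditioned on being at most $B$. Use that many of the $B$ predictions, chosen uniformly in advance by their ranks in arrival order. This simulates independent predictions, conditioned on there being at most $B$ of them. Expected costs grow by a factor of at most

$$
1/\Pr(\mathrm{Bin}(n,w)\le B). \tag{10}
$$

**No predictions, known $n$.** Give each job the fictitious prediction $y_j=x_j$, and take $\mu=1$ and $w=1/(n(1+\ln n))$. Apply the simulation with $B=0$, so that no prediction is ever read. The factor (10) is at most $1+1/\ln n$, and $c=\ln n+\ln(1+\ln n)+2$. Then (9) proves the first part of Theorem 4.2.

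**No predictions, unknown $n$.** Fix $\varepsilon\le\frac12$. For the $j$th job to arrive, use (2) with a fictitious exact prediction and the parameters

$$
\mu=1,\qquad w_j=\tfrac12\varepsilon^2j^{-1-\varepsilon},\qquad a_j=\varepsilon\ln(1/w_j),\qquad c_j=1+(1+\varepsilon)\ln(1/w_j).
$$

Since $\ln(1/w_j)\ge2$, we have $a_j/c_j\ge\varepsilon/2$, so we may take $\delta=\varepsilon/2$. Increasing $c$ in Definition 3.1 only increases the gaps. The checkpoints are therefore $c_n$-safe, although the algorithm does not use $n$.

Condition on no job being predicted, which has probability at least $1-\sum_jw_j\ge1-\varepsilon$. Theorem 3.2 gives the ratio

$$
(1+O(\varepsilon))c_n+O(\varepsilon^{-2}\log^2(c_n/\varepsilon))\le(1+O(\varepsilon))\ln n+O_\varepsilon(1).
$$

Rescaling $\varepsilon$ completes the proof of Theorem 4.2. ∎

**Theorem 4.3.** If $\Lambda=\ln n$, ignore the predictions and use Theorem 4.2. Otherwise $B\ge1$ and $\mu\le\Lambda$. Take $w=B/(n(\Lambda+1))$. By Markov's inequality, the factor (10) is at most $1+1/\Lambda$. Moreover,

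$$
c=\mu+1+\ln\frac nB+\ln(\Lambda+1)\le\Lambda+1+2\ln(\Lambda+1).
$$

The upper bound follows from (9).

The lower bound is trivial for bounded $n$. For large $n$, it follows from Corollary 2.2. The minimum there differs from $\Lambda$ only if $\Lambda>\ln n-15\ln\ln n$, and the difference is then at most $15\ln\ln n=O(\log\Lambda)$. ∎

### C.3 Proof of Theorem 4.4

Constants in this proof may depend on $w$ and $\mu$, and $n$ is large. Set

$$
\varepsilon=(\ln n)^{-1/3},\qquad w'=(1-\varepsilon)B/n,\qquad c=\kappa(w',\mu),\qquad \delta=\varepsilon/c,\qquad b_\ell=\rho_\ell/c .
$$

Then $c=\kappa(w,\mu)+o(1)$. By Chebyshev's inequality, the factor (10) for $w'$ is $1+o(1)$. So we may assume that jobs are predicted independently with probability $w'$.

**The checkpoints.** A predicted job has $\tau_{j,\ell}=\varepsilon b_\ell$ if $y_j\ge b_\ell$, and $\tau_{j,\ell}=\mu b_\ell$ otherwise. An unpredicted job has $\tau_{j,\ell}=(\mu+\xi_j)b_\ell$, where the law of $\xi_j\in[0,c-\mu]$ is given by

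$$
w'+(1-w')\Pr(\xi_j\le s)=\min\{1,w'\mu e^s\}\qquad(s\ge0).
$$

These checkpoints satisfy (1). For a survivor of $\ell$, define the truncated gap

$$
\zeta_{j,\ell}=\big(\min\{x_j,\rho_\ell\}-\tau_{j,\ell}\big)/b_\ell\in[0,c].
$$

We claim that its mean, given survival, is at least $1-\varepsilon$. Measure lengths in units of $b_\ell$. If $x\le\mu$, a survivor is predicted and has $y\ge1$, so $\zeta\ge1-\varepsilon$. If $x>\mu$, then $y>1$. With $s=\min\{x,c\}-\mu$, the probability of survival is at most $w'\mu e^s$, while

$$
\mathbb E[\zeta;\text{ survival}]=w'(\mu+s-\varepsilon)+\int_0^s(w'\mu e^r-w')\,dr=w'\mu e^s-w'\varepsilon .
$$

This proves the claim.

**Concentration.** Let $\Delta_\ell\ge0$ be the maximum of $|P|-\frac1{1-2\varepsilon}\sum_{j\in P}\zeta_{j,\ell}$ over all blocks $P$ of consecutive survivors of $\ell$, including the empty block. Condition on the set of survivors. By Hoeffding's inequality, a given block has a positive value with probability at most $\exp(-2\varepsilon^2|P|/c^2)$. A union bound over the at most $n^2$ blocks of length at least $2c^2\varepsilon^{-2}\ln n$, together with $\Delta_\ell\le n$, gives

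$$
\mathbb E[\Delta_\ell]=O(\varepsilon^{-2}\log n).
$$

**Only a few levels matter.** Let $x_{\max}$ be the largest size, and call a level *low* if $\rho_\ell<x_{\max}/n^2$. Each job runs for at most $x_{\max}/n^2$ at low levels. Each of the at most $n$ batches spends at most that long in detours of low levels. So the top batch has a low level for a total time of at most $2x_{\max}/n$, and these times contribute at most $2X$ to the flow time.

No job survives a level with $\delta\rho_\ell\ge x_{\max}$. At all other times, the batch levels and the checkpoints $\ell\ge0$ of paused jobs therefore lie in a fixed set $\mathcal L$ of $O(\varepsilon^{-1}\log n)$ levels.

**Conclusion.** Consider one of these other times $t$. A job $j\in Q_h$ paused at $\ell\ge0$ satisfies $g_j\ge\zeta_{j,\ell}b_\ell$, whether or not it is due. Hence $\zeta_{j,\ell}\le(1+\varepsilon)c\,g_j/\rho_{\ell_h}$. A job paused at $-1$ has $g_j/\rho_{\ell_h}\ge1$, and at most $|\mathcal L|$ jobs are open. By (P) and (7),

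$$
N(t)\le|\mathcal L|+\sum_{\ell\in\mathcal L}\Delta_\ell+(1+O(\varepsilon))\,c\,N^*(t).
$$

The machine is busy for a total time $X$. Integrating and taking expectations gives

$$
\mathbb E[\mathsf A]\le(1+O(\varepsilon))\,c\cdot\mathsf{OPT}+O(\varepsilon^{-3}\log^2n)\,X,
$$

which is the stated bound. ∎
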